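\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{The curse of dimensionality for hypergraph\\ $p$-Laplacian equations on point clouds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how large hyperedges must be for a hypergraph Laplacian equation to retain finitely many labels in dimension $d$.
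Shi showed that the max-plus-min equation converges to a $(d+4)$-Laplacian when $d$ is fixed and the hyperedges become infinitely large, which suggests that it works in every dimension.
We prove that it loses the labels as $d\to\infty$ even with exponentially large hyperedges, and we find the sharp threshold and H\"older exponent for Shi's family of equations with a flat kernel.
For hyperedges of a fixed size $m$, we identify the continuum limit for a general class of isotropic monotone equations.
The max-plus-min equation can retain the labels only from $m\asymp d^{3/2}2^{d/2}$ on, and this order is attained.
Among all equations of the class with the homogeneity of the graph $q$-Laplacian, one that retains the labels exists if and only if $q+2(m-2)>d$.
\end{abstract}

\section{Introduction}
Semi-supervised learning extends a function $f$, known on a small set $\cO$ of labeled points, to a large point cloud $\Omega_n$.
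The usual method joins points at distance at most $\eps$ and solves the graph $q$-Laplacian equation
\begin{equation}\label{eq:graph}
  \sum_{y\in\Omega_n}w_{xy}|u(y)-u(x)|^{q-2}(u(y)-u(x))=0
\end{equation}
at the unlabeled points \cite{zhu,elalaoui}.
When $\cO$ is fixed and $n\to\infty$, the outcome depends on the dimension $d$ of the data.
If $q\le d$, the solution flattens and meets the labels through spikes.
If $q>d$, the labels are retained, provided that $n\eps^q\to0$ or that each label is imposed on a ball of radius comparable to $\eps$ \cite{slepcev}.
The game-theoretic $p$-Laplacian likewise retains them when $p>d$ \cite{calder}.
In both models the exponent has to be tuned to the dimension.

Hypergraphs allow more than two vertices to interact.
For the variational models that have been analyzed, this does not change the exponent.
The energy of Hein et al.\ \cite{hein} on ball hyperedges \cite{shiburger1} and the pairwise energy on hyperedges of fixed size \cite{weihs} both converge to weighted Dirichlet energies with the exponent they started from.

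The situation is different for a non-variational equation of Shi and Burger \cite{shiburger2},
\begin{equation}\label{eq:SB}
  \sum_{e\ni x}w_e\Big(\max_e u+\min_e u-2u(x)\Big)=0.
\end{equation}
Shi \cite{shi} studied it on ball hyperedges, within a family that for a flat kernel reads
\begin{equation}\label{eq:ball}
  \begin{cases}
  \displaystyle\sum_{y\in\Omega_n\cap B(x,\eps)}\Big(\max_{e_y}u_n+\min_{e_y}u_n-2u_n(x)\Big)=0, & x\in\Omega_n\setminus\cO,\\
  u_n(x)=f(x), & x\in\cO,
  \end{cases}
\end{equation}
where $e_y=\Omega_n\cap B(y,k\eps)$.
When $d$ is fixed and the spacing of the points is much smaller than $\eps^2$, the limit is a weighted $p$-Laplacian equation with $p=2+k^2(d+2)$, provided that $p>d$.
The case $k=1$ is \eqref{eq:SB} and gives $p=d+4$.
Thus an equation with the homogeneity of the graph $2$-Laplacian meets the condition $p>d$ without any knowledge of $d$.
Yet spikes persist in the experiments of \cite{shi}, which use hyperedges of $50$ vertices, and that paper closes by asking for better hypergraph models.

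Our aim is to find out how much of the gain from $2$ to $d+4$ survives when the size of the hyperedges is taken into account.
In a finite hyperedge, the vertex where $u$ is largest does not lie exactly in the direction of $\nabla u$.
Its sideways displacement acts as additional diffusion and lowers $p$.
We obtain three sharp results.
\begin{itemize}
  \item Let $d\to\infty$ in \eqref{eq:ball}, with about $\mu^d$ points in a ball of radius $\eps$. The solutions satisfy a dimension-free H\"older estimate if and only if $k^2>1+2\mu^{-2}$ (Theorem \ref{th:growing}). So $k=1$ fails for every $\mu$, whereas $k=\sqrt3$ works for every $\mu>1$.
  \item Let $d$ be fixed, let the hyperedges have $m$ vertices, and let $w_e$ be any function of their mutual distances. The least $m$ for which \eqref{eq:SB} can retain the labels is of order $d^{3/2}2^{d/2}$. For hyperedges sampled from balls it is $((1+o(1))d/2)^{d/2}$ (Theorems \ref{th:limit} and \ref{th:maxmin}).
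  \item Replace the summand in \eqref{eq:SB} by any isotropic monotone rule with the homogeneity of \eqref{eq:graph}. We determine all the exponents that arise. A rule that retains the labels exists if and only if
  \[ q+2(m-2)>d \]
  (Theorem \ref{th:range}). For $m=2$ this is the classical condition $q>d$.
\end{itemize}
For example, with $m=50$ equation \eqref{eq:SB} degenerates in every dimension $d\ge6$, while an explicit rule with the same size and homogeneity retains the labels up to $d=97$.

The continuum limits in \cite{calder,shi}, and the related one in \cite{hanliu}, concern a fixed dimension and maxima over a diverging number of points. The effect studied here is absent in that regime.
We use several known ideas.
The exponent is read off from the variances along and across the gradient, as in \cite{peres}.
Radial barriers are used as in \cite{calder,shi}, and the passage to the limit follows \cite{barles}.
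The interior estimates adapt the doubling and reflection arguments of \cite{ishii,luiro}.
The bounds in Theorem \ref{th:maxmin} are modeled on the cap counting and random coding arguments of Shannon \cite{shannon}.

Section 2 contains the assumptions and the statements.
Section 3 proves consistency for both models.
In Section 4 we derive the regularity or degeneracy of the solutions.
Section 5 computes the exponent in terms of the hyperedge size, and Section 6 lists what remains open.

\section{Assumptions and the main results}
As in \cite{calder}, we work on the flat torus $\T^d=\R^d/\mathbb Z^d$, $d\ge2$.
Balls are closed, $B_1$ is the unit ball of $\R^d$, and $\ell_\xi(z)=\xi\cdot z$.
The set $\cO$ is finite, and $f:\cO\to\R$ is normalized by $\min f=0$ and $\max f=1$.
Maxima and minima of $u_n$ over a set are taken over the vertices in it.

A solution always means a solution with values in $[0,1]$.
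Each discrete equation $Lu=0$ below has one by Brouwer's theorem, because for small $\tau>0$ the update $u+\tau Lu$ at the unlabeled vertices preserves this range.
The results hold for every choice of solutions.

\subsection{Ball hyperedges in growing dimension}
Fix $k\ge1$, $l\ge2$, $\cO\subset\T^l$ and $f$, and identify $\T^l$ with $\T^l\times\{0\}\subset\T^d$.
For each $d\ge l$, let $\Omega_n$ consist of $\cO$ and $n=n(d)$ independent uniform points of $\T^d$.
Let $\eps=\eps(d)$ and $D=n|B(0,\eps)|$. We assume that
\begin{equation}\label{eq:regime}
  \eps\to0,\qquad \eps^{1/d}\to1,\qquad D^{1/d}\to\mu\in(1,\infty)\qquad\text{as } d\to\infty.
\end{equation}
A hyperedge then has $(k\mu+o(1))^d$ vertices. Set
\[ \gamma=\frac{1+\mu^{-2}}{k^2-\mu^{-2}}. \]

\begin{theorem}\label{th:growing}
Assume \eqref{eq:regime} and let $u_n$ solve \eqref{eq:ball}. With probability one, the following hold as $d\to\infty$.
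\begin{enumerate}
\item[(i)] If $\gamma<1$ and $0<\alpha<1-\gamma$, then
\[ |u_n(x)-u_n(y)|\le C|x-y|^\alpha+o(1)\quad\text{uniformly in } x,y\in\Omega_n, \]
with $C$ independent of $d$. The estimate fails for every $\alpha>1-\gamma$.
\item[(ii)] If $\gamma\ge1$, there are numbers $\underline M_n\le\overline M_n$ such that
\[ \max_Bu_n=\overline M_n+o(1),\qquad \min_Bu_n=\underline M_n+o(1) \]
for every ball $B$ that has a fixed center in $\T^l$, has a fixed radius, and does not meet $\cO$. In particular, there are $o\in\cO$ and a vertex $x$ with $|x-o|\to0$ and $|u_n(x)-f(o)|\ge\frac12-o(1)$.
\item[(iii)] If $1\le\gamma<2$, then $u_n-\overline M_n\to0$ uniformly on $\{\dist(\cdot,\cO)\ge\delta\}$ for every $\delta>0$.
\end{enumerate}
\end{theorem}

\begin{remark}
The number $\gamma$ plays the role of $(d-1)/(p-1)$. The exponent of \cite{shi} would give $\gamma=k^{-2}$, which corresponds to $\mu=\infty$.
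For $k=1$ the effective exponent is $p\sim d\tanh(\log\mu)<d$, and part (iii) applies whenever $\mu>\sqrt3$.
\end{remark}

\subsection{Hyperedges of fixed size}
Now fix $d\ge2$, $m\ge2$ and $q\ge2$, and put $r=m-1$.
A hyperedge containing $x$ is described by the rescaled positions $z=(z_1,\dots,z_r)$ of its other vertices, and by the increments $t=(t_1,\dots,t_r)$ of $u$.
For a function $g$ on $B_1$ we write $g(z)=(g(z_1),\dots,g(z_r))$.

\begin{definition}
A \emph{rule} of size $m$ and degree $q$ is a Borel function $\Phi:B_1^r\times\R^r\to\R$ with the following properties.
\begin{enumerate}
\item[(H1)] $\Phi(Oz_1,\dots,Oz_r;t)=\Phi(z;t)$ for every orthogonal matrix $O$.
\item[(H2)] $\Phi(z;st)=|s|^{q-2}s\,\Phi(z;t)$ for every $s\in\R$.
\item[(H3)] $\Phi$ is nondecreasing in each $t_j$. There is $\lambda\in(0,1)$ such that $\Phi(z;t)\ge\lambda(\max_jt_j)^{q-1}$ whenever all $t_j\ge0$ and all $|z_j|\le\lambda$.
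\item[(H4)] $\Phi(z;\cdot)$ is Lipschitz on $[-1,1]^r$, uniformly in $z$. For each unit vector $\xi$ and almost every $z$, it is differentiable at $\ell_\xi(z)$.
\end{enumerate}
\end{definition}

If $\Phi$ is a function of $z$ times a locally Lipschitz function of $t$, the last condition follows from Rademacher's theorem.
The definition covers \eqref{eq:graph} and, for $q\ge2$, the simplified hypergraph equations of \cite{shiburger2} and the pairwise ones of \cite{weihs}.

Let $\Omega_n$ consist of $n$ independent samples of a positive density $\rho\in C^2(\T^d)$, and let $\eps=\eps_n$ satisfy
\begin{equation}\label{eq:scale}
  \eps\to0,\qquad n\eps^{d+2}/\log n\to\infty.
\end{equation}
Following the improved model of \cite{slepcev}, we set $u_n=f(o)$ on $\Omega_n\cap B(o,\eps)$ for $o\in\cO$, and we call these vertices labeled.
At every other vertex $x$ we require
\begin{equation}\label{eq:rule}
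  \sum_{(y_1,\dots,y_r)}\Phi\Big(\frac{y_1-x}{\eps},\dots,\frac{y_r-x}{\eps};\,u_n(y_1)-u_n(x),\dots,u_n(y_r)-u_n(x)\Big)=0,
\end{equation}
where the sum runs over tuples of distinct vertices in $B(x,\eps)\setminus\{x\}$.

For a unit vector $\xi$, define a finite nonnegative measure $\nu_\xi$ on $B_1$ by
\[ \int g\,d\nu_\xi=\int_{B_1^r}\sum_{j=1}^r\partial_{t_j}\Phi(z;\ell_\xi(z))\,g(z_j)\,dz. \]
We show in Lemma \ref{le:nu} that there are constants $a>0$, $p\in(1,\infty)$ and $\kappa\in\R$ with
\begin{equation}\label{eq:p}
  \int v\otimes v\,d\nu_\xi(v)=a\big(I+(p-2)\xi\otimes\xi\big),\qquad
  \int_{B_1^r}\Phi(z;\ell_\xi(z))\sum_{j}z_j\,dz=\frac{a\kappa}2\,\xi.
\end{equation}
We call $p$ the \emph{exponent} of the rule.

\begin{theorem}\label{th:limit}
Assume \eqref{eq:scale} and let $u_n$ solve \eqref{eq:rule}. With probability one, the following hold.
\begin{enumerate}
\item[(i)] If $p>d$, then $\max_{\Omega_n}|u_n-u|\to0$, where $u\in C(\T^d)$ is the viscosity solution of
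\begin{equation}\label{eq:pde}
  \operatorname{div}(\rho^\kappa|\nabla u|^{p-2}\nabla u)=0\ \text{ in }\T^d\setminus\cO,\qquad u=f\ \text{ on }\cO.
\end{equation}
\item[(ii)] If $p\le d$, there are constants $M_n$ such that $u_n-M_n\to0$ uniformly on compact subsets of $\T^d\setminus\cO$.
\end{enumerate}
\end{theorem}

For $p>d$ and a positive $C^2$ weight, problem \eqref{eq:pde} has a unique viscosity solution, which is H\"older continuous with exponent $(p-d)/(p-1)$ \cite[Theorem 1 and Section 5]{calder}.
The proof of (ii) uses the equation only away from $\cO$, so (ii) also holds when each label is carried by a single vertex.

Equation \eqref{eq:SB} corresponds to $q=2$ and
\begin{equation}\label{eq:maxmin}
  \Phi(z;t)=\eta(z)\big(\max\{0,t_1,\dots,t_r\}+\min\{0,t_1,\dots,t_r\}\big),
\end{equation}
where $\eta\ge0$ is bounded, invariant under orthogonal maps, and bounded below by a positive constant near $z=0$.
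Extend $\eta$ by zero outside $B_1^r$. We call it \emph{symmetric} if it depends only on the congruence class of the unordered configuration $\{0,z_1,\dots,z_r\}$, so that it is a weight $w_e$ of the hyperedge.
For $0\le\alpha<1$, let $m_\alpha(d)$ be the least $m$ for which some symmetric weight gives $(p-d)/(p-1)>\alpha$.
In particular, $m_0(d)$ is the least size at which \eqref{eq:SB} can retain the labels.

\begin{theorem}\label{th:maxmin}
Consider the rule \eqref{eq:maxmin}.
\begin{enumerate}
\item[(i)] We have $m_0(2)=3$, and $m_0(d)\ge66$ for $d\ge6$. For $d\ge3$, with constants depending only on $\alpha$,
\[ m_\alpha(d)\asymp d^{3/2}\Big(\frac{2-\alpha}{1-\alpha}\Big)^{d/2}. \]
The upper bound is attained by weights with values in $\{0,1\}$.
\item[(ii)] If non-symmetric weights are allowed, the lower bound holds with $d^{-1/2}$ in place of $d^{3/2}$.
\item[(iii)] Let $\eta(z)$ be the volume of the set of centers of the balls of radius $\frac12$ that contain $0,z_1,\dots,z_r$. Then $p\to d+4$ as $m\to\infty$. For every $\delta\in(0,1)$ and all large $d$, we have $p\le d$ if $m\le((1-\delta)d/2)^{d/2}$, and $p>d$ if $m\ge((1+\delta)d/2)^{d/2}$.
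\end{enumerate}
\end{theorem}

The weight in (iii) describes $m$ points sampled from a common ball.
The last theorem shows that the exponential size is caused by the particular form of \eqref{eq:maxmin}.

\begin{theorem}\label{th:range}
Every rule of size $2$ and degree $q$ has $p=q$. For $m\ge3$, the set of exponents of the rules of size $m$ and degree $q$ is the open interval $(1,P)$, where
\[ P=1+\frac{(d-1)(m+q-3)}{d-m+1}\quad\text{if } m\le d,\qquad P=\infty\quad\text{if } m>d. \]
Each of these exponents is attained with $\kappa>0$.
In particular, for $m\ge2$, a rule with $p>d$ exists if and only if $q+2(m-2)>d$.
\end{theorem}

\section{Consistency for the hypergraph operators}
We state consistency along sequences. The statements hold on one event of probability one, simultaneously for all the sequences concerned and for their subsequences.

\subsection{Ball hyperedges in growing dimension}
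Assume \eqref{eq:regime} and put $h=\sqrt{k^2-\mu^{-2}}$, so that $1+k^2=(1+\gamma)h^2$.
For an unlabeled vertex $x$, call the vertices in $B(x,\eps)$ its \emph{centers}.
For a function $g$ on $B(0,1+k)$, let $\cM_x^+[g]$ be the mean over the centers $y$ of
\[ \max_{y'\in e_y}g\big((y'-x)/\eps\big), \]
and let $\cM^-_x[g]=-\cM^+_x[-g]$.
These functionals are monotone and positively homogeneous, and they commute with adding constants.
Equation \eqref{eq:ball} says that $\cM_x^++\cM_x^-$ vanishes on $u_n(x+\eps\,\cdot)-u_n(x)$.

For a unit vector $\xi$ and $0<t<k$, consider the cap $C_\xi(t)=\{v:|v|\le k,\ \xi\cdot v\ge t\}$.
It lies in a ball of radius $\sqrt{k^2-t^2}$, and it contains a cone of height $k-t$ over a $(d-1)$-ball of that radius. Hence, for fixed $t$,
\[ \Lambda(t):=n|\eps C_\xi(t)|=\big(\mu^2(k^2-t^2)\big)^{d/2}e^{o(d)}. \]
This grows exponentially if $t<h$, at a rate that tends to zero as $t\uparrow h$.

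\begin{lemma}\label{le:count}
For large $d$, there is a translation invariant event $G$ of probability at least $1-e^{-d^3}$ on which
\[ \big|\#(\Omega_n\cap A)-n|A|\big|\le C\big(\sqrt{d^3n|A|}+d^3\big) \]
for every intersection $A$ of a ball of radius at most $k\eps$ with at most two half-spaces.
\end{lemma}
\begin{proof}
The relative Vapnik--Chervonenkis inequalities \cite[Theorem 5.1]{bbl} bound the left side for the random points by $C(\sqrt{bn|A|}+b)$, with probability at least $1-\delta$. Here $b=\log(8S/\delta)$, and $S$ is the largest number of traces of the class on $2n$ points.
Each $A$ lifts to $\R^d$ after the $d$ coordinate circles are cut, and there are at most $(2n)^d$ ways to place the cuts among the points.
Balls and half-spaces have VC dimension $d+1$, so $S\le n^{Cd}$.
By \eqref{eq:regime}, $\log n=o(d^2)$. Take $\delta=e^{-d^3}$; the points of $\cO$ only affect $C$.
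\end{proof}

Fix $t\in(0,h)$. On $G$ and for large $d$, every vertex $x$ has $D+O(D^{3/4})$ centers, and every half of $B(x,\eps)$ contains a third of them.
Moreover, every translate of $\eps C_\xi(t)$ contains at most $2\Lambda(t)$ vertices, and each half of it cut along its axis contains an unlabeled vertex.

\begin{lemma}\label{le:high}
There are deterministic numbers $h_d\to h$ such that the following holds with probability one.
If $x$ is an unlabeled vertex, $|\xi|\to1$, $s\to0^+$, $\eps=O(s)$, and $A,B\in\R$ are bounded, all depending on $d$, then
\[ \cM_x^\pm\big[\xi\cdot z+sA|z|^2+sB(\xi\cdot z)^2\big]=\pm h_d|\xi|+sh^2\big((1+\gamma)A+B\big)+o(s). \]
\end{lemma}
\begin{proof}
It suffices to treat $\cM^+_x$, with $\xi$ in an $\eps^2$-net of the unit sphere. Such a net has $e^{o(d^2)}$ elements.
Fix a small $\delta>0$ and $t\in(h-\delta,h)$. Call $(w,v)\in B_1\times C_\xi(t)$ \emph{regular} if
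\[ |w|\ge1-\delta,\quad |w\cdot\xi|\le\delta,\quad |w\cdot v|\le k\delta,\quad |v|\ge k-\delta,\quad \xi\cdot v\le t+\delta. \]
For a regular pair, $z=w+v$ satisfies
\begin{equation}\label{eq:regular}
  |z|^2=1+k^2+O(\delta),\qquad \xi\cdot z=h+O(\delta).
\end{equation}
For a uniformly distributed pair, each of the first three conditions fails with probability at most $2e^{-d\delta^2/2}$.
If one of the last two fails, then $v$ lies in a given ball of squared radius at most $k^2-t^2-\delta^2$.
So the pair is irregular with probability at most $e^{-2\delta'd}$ for large $d$, where $\delta'=\delta^2/(8k^2)$.
We choose $t$ so close to $h$ that $\Lambda=\Lambda(t)\le\min\{D^{1/8},e^{\delta'd}\}$ for large $d$.

Condition on one sample point being $x$. Let $Z$ be the set of the other sample points in $B(x,(1+k)\eps)$, rescaled by $y\mapsto(y-x)/\eps$. For $\psi:B_1\times C_\xi(t)\to[0,2+k]$, put
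\[ F_\psi=\sum_{w\in Z\cap B_1}\max\{\psi(w,v):v\in C_\xi(t),\ w+v\in Z\}, \]
with $\max\emptyset=0$.
For a sample $\omega\in G$, let $I(\omega)$ consist of the indices of the points $w$ in this sum and of one maximizing point for each of them. Then $|I(\omega)|\le4D$.
A point is the maximizer for at most $2\Lambda$ points $w$, since these lie in a reflected cap. Therefore, for every sample $\omega'$,
\[ F_\psi(\omega')\ge F_\psi(\omega)-C\Lambda\,\#\{i\in I(\omega):\omega_i\ne\omega_i'\}. \]
Talagrand's inequality \cite[Theorem 4.1.1]{talagrand} states that $\PP(E)\,\PP(d_E\ge\sigma)\le e^{-\sigma^2/4}$ for every event $E$ in a product space, where
$d_E(\omega)=\sup_{|c|_2\le1}\inf_{\omega'\in E}\sum_i|c_i|\mathbf 1_{\omega_i\ne\omega_i'}$.
If $E=\{F_\psi\le M\}$, $\omega\in G$ and $F_\psi(\omega)\ge M+D^{3/4}$, the preceding bound gives $d_E(\omega)\ge cD^{1/8}$.
Take for $M$ first a median of $F_\psi$, and then this median minus $D^{3/4}$. We obtain
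\[ \PP\big(G\cap\{|F_\psi-\operatorname{med}F_\psi|>D^{3/4}\}\big)\le Ce^{-cD^{1/4}}. \]
We use $\psi_1=1+\xi\cdot(w+v)$ and the indicator $\psi_2$ of the irregular pairs.
By a union bound and the Borel--Cantelli lemma, almost surely $G$ holds and both sums are within $D^{3/4}$ of their medians, for all large $d$, all $x$ and all $\xi$ in the net.
By rotation invariance, the medians do not depend on $x$ or $\xi$.

The points $x$ and $\cO$, which were left out of $Z$, lie in the caps of $O(\Lambda)$ centers. These centers, and the omitted points themselves, contribute $O(\Lambda/D)=o(\eps)$ to the mean.
All caps are nonempty, so with $h_d=\operatorname{med}F_{\psi_1}/D-1$,
\[ \cM_x^+[\ell_\xi]=h_d+O(D^{-1/4})=h_d+o(\eps). \]
The left side does not involve $\delta$, so the same $h_d$ can be used for all $\delta$.

Next, $\E F_{\psi_2}\le D\Lambda e^{-2\delta'd}=o(D)$, and hence $F_{\psi_2}=o(D)$.
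Thus for all but $o(D)$ centers, every vertex in the cap satisfies \eqref{eq:regular}. In particular $h_d=h+O(\delta)+o(1)$.
Every hyperedge also meets the smaller cap at level $(t+h)/2$. Since $s\to0$, the perturbed function therefore attains its maximum in the cap at level $t$.
For the good centers, this maximum differs from that of $\ell_\xi$ by $s(A(1+k^2)+Bh^2+O(\delta))$. For the others it differs by $O(s)$.
Letting $\delta\to0$ along a sequence finishes the proof.
\end{proof}

\subsection{Hyperedges of fixed size}

\begin{lemma}\label{le:nu}
For every rule, $\int\Phi(z;\ell_\xi(z))\,dz=0$, the measure $\nu_\xi$ is invariant under the reflection $v\mapsto v-2(\xi\cdot v)\xi$, and \eqref{eq:p} holds with $a>0$ and $p>1$.
\end{lemma}
\begin{proof}
By (H2), $\Phi$ is odd in $t$ and its derivatives are even.
Together with (H1), the substitution $z\mapsto-z$ gives the first claim, and reflecting all the $z_j$ gives the second.
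Both integrals in \eqref{eq:p} are equivariant under orthogonal maps.
So the second is a multiple of $\xi$, and the first has one eigenvalue on $\xi$ and one on $\xi^\perp$.
Euler's identity $\sum_jt_j\partial_{t_j}\Phi=(q-1)\Phi$ and (H3) show that $\nu_\xi\ne0$.
As $\nu_\xi$ is absolutely continuous, both eigenvalues are positive.
\end{proof}

Assume \eqref{eq:scale} and let $K_n=n\eps^d$.
By Chernoff's bound and a union bound over a grid, almost surely for large $n$ every ball with radius between $\lambda\eps/4$ and $\eps$ contains between $cK_n$ and $CK_n$ vertices.
Define
\[ \cA_{n,x}[g]=(K_n\rho(x))^{-r}\sum_{(y_1,\dots,y_r)}\Phi(z;g(z)),\qquad z_j=(y_j-x)/\eps. \]
This functional is monotone in $g$. It is also Lipschitz for the supremum norm on bounded sets, uniformly in $n$ and $x$.
We need consistency for continuous perturbations of a linear function, and not only for quadratic ones.

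\begin{lemma}\label{le:fixed}
With probability one, the following holds. If $x_n\in\Omega_n$, $\xi_n\to\xi$ with $|\xi|=1$, $s_n\to0^+$, $\eps=O(s_n)$, and $g_n\to g\in C(B_1)$ uniformly, then
\[ \cA_{n,x_n}[\ell_{\xi_n}+s_ng_n]=s_n\int g\,d\nu_\xi+\frac{\eps a\kappa}2\,\xi\cdot\nabla\log\rho(x_n)+o(s_n). \]
\end{lemma}
\begin{proof}
We compare with the nonlocal operator
\[ \bar\cA_{n,x}[g]=\int_{B_1^r}\Phi(z;g(z))\prod_j\frac{\rho(x+\eps z_j)}{\rho(x)}\,dz. \]
Let $\theta_n=\sqrt{\log n/K_n}=o(\eps)$. Fix a bounded $g$ and condition on a vertex $x$.
The number $J$ of other vertices in $B(x,\eps)$ equals $(1+O(\theta_n))\,n\int_{B(x,\eps)}\rho$ with probability $1-O(n^{-d-4})$.
Given $J$, these vertices are independent, and moving one of them changes the mean of the summands of $\cA_{n,x}[g]$ by $O(1/J)$.
The bounded differences inequality thus gives $|\cA_{n,x}[g]-\bar\cA_{n,x}[g]|\le C\theta_n$ with probability $1-O(n^{-d-4})$.
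Apply this to $\ell_\xi+sg$, for all vertices and all $(\xi,s)$ in a $\frac1n$-net of $B(0,2)\times[0,1]$, and let $g$ run through a countable dense subset of $C(B_1)$.
By the Borel--Cantelli lemma and the Lipschitz property, we may replace $\cA$ by $\bar\cA$ and $g_n$ by $g$ in the statement.

The product of densities equals $1+\eps\nabla\log\rho(x_n)\cdot\sum_jz_j+O(\eps^2)$.
By \eqref{eq:p}, its linear part produces the term with $\kappa$, up to $o(\eps)$.
For the remaining part, write $\xi_n=|\xi_n|O_n\xi$ with rotations $O_n\to I$, and substitute $z_j\mapsto O_nz_j$. This gives
\[ \int\Phi\big(z;\ell_{\xi_n}(z)+s_ng(z)\big)\,dz=|\xi_n|^{q-1}\int\Phi\big(z;\ell_\xi(z)+s_ng(z)\big)\,dz+o(s_n). \]
The last integral is $s_n\int g\,d\nu_\xi+o(s_n)$, by Lemma \ref{le:nu}, (H4) and dominated convergence.
\end{proof}

Suppose that $x_n\to x$ are unlabeled vertices, that $u_n-\varphi_n$ attains its maximum over $B(x_n,\eps)$ at $x_n$, and that $\varphi_n\to\varphi$ in $C^2$ near $x$ with $\nabla\varphi(x)\ne0$.
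Monotonicity, Taylor's formula and Lemma \ref{le:fixed} with $s_n=\eps$ give
\begin{equation}\label{eq:test}
  \Delta\varphi+(p-2)\frac{\nabla\varphi\cdot D^2\varphi\,\nabla\varphi}{|\nabla\varphi|^2}+\kappa\nabla\log\rho\cdot\nabla\varphi\ge0\quad\text{at } x.
\end{equation}

\section{Discrete to continuum convergence}
We work on the event where the results of Section 3 hold, and we pass to subsequences without comment.
Every statement about $u_n$ also applies to $1-u_n$.
Fix $r_0\in(0,\frac18)$ smaller than a quarter of the distance between any two points of $\cO$.

\subsection{Barriers and doubling of variables}
The lemmas of this subsection serve both models.
In the setting of Theorem \ref{th:growing}, let $\beta=0$. In that of Theorem \ref{th:limit}, let $\gamma=(d-1)/(p-1)$ and $\beta=|\kappa|\|\nabla\log\rho\|_\infty/(p-1)$.

Let $\phi$ be smooth on $(0,\infty)$ with $\phi'\ne0$.
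Let $x_n$ be vertices that stay away from $\cO$, and let $y_n$ be points with $|x_n-y_n|\to R\in(0,\frac14)$.
If $x_n$ maximizes $u_n-\phi(|\cdot-y_n|)$ in a ball of fixed radius about $x_n$, then
\begin{equation}\label{eq:radial}
  \phi''(R)+\frac\gamma R\phi'(R)+\beta|\phi'(R)|\ge0.
\end{equation}
In fixed dimension this follows from \eqref{eq:test}.
In growing dimension it follows from Lemma \ref{le:high} with $s=\eps$, $A=\phi'/(2R|\phi'|)$ and $B=(\phi''-\phi'/R)/(2|\phi'|)$, since the Taylor remainder is bounded independently of $d$.

\begin{lemma}\label{le:removable}
Let $\gamma\ge1$, and let $M_n$ be the maximum of $u_n$ on $\{\dist(\cdot,\cO)\ge r_0\}$. Then
\begin{equation}\label{eq:below}
  u_n\le M_n+o(1)\quad\text{on }\{\dist(\cdot,\cO)\ge\delta\},\text{ for every }\delta>0.
\end{equation}
\end{lemma}
\begin{proof}
Let $\theta>0$ and $\phi(R)=\theta\int_R^1e^{(\beta+1)s}s^{-1}\,ds$.
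The left side of \eqref{eq:radial} equals $|\phi'|((1-\gamma)/R-1)<0$.
Suppose that $u_n-M_n-\phi(|\cdot-o|)$ has a positive maximum on $B(o,2r_0)\setminus\{o\}$ for infinitely many $n$, where $o\in\cO$.
The maximizer satisfies $|x_n-o|<r_0$ and $\phi(|x_n-o|)\le1$, so it stays away from $o$. This contradicts \eqref{eq:radial}. Now let $\theta\to0$.
\end{proof}

Call a sequence of points \emph{interior} if its distance to $\cO$ is bounded above and bounded away from zero.

\begin{lemma}\label{le:hopf}
Let $\gamma>0$, and let $M_n$ be any numbers satisfying \eqref{eq:below}. Suppose that $u_n(x_n)=M_n+o(1)$ along an interior sequence of vertices. Then $\max_{B(y_n,\delta)}u_n=M_n+o(1)$ for every interior sequence $y_n$ and every small $\delta>0$.
\end{lemma}
\begin{proof}
Assume first that $|x_n-y_n|\le\varrho$ and $\dist(y_n,\cO)\ge3\varrho$, where $\delta<\varrho<\frac18$.
Suppose that $u_n\le M_n-c_0$ on $B(y_n,\delta)$ for some $c_0>0$.
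Let $A=\gamma+\beta$, choose $\theta>0$ with $\theta(\delta/2)^{-A}<c_0$, and maximize
\[ u_n+\theta\max\{|\cdot-y_n|,\delta/2\}^{-A} \]
over $B(y_n,2\varrho)$.
The maximum is at least $M_n+\theta\varrho^{-A}-o(1)$. It is therefore attained at a distance between $\delta$ and $\varrho+o(1)$ from $y_n$.
But for $\phi=-\theta R^{-A}$, the left side of \eqref{eq:radial} is $\phi'(\beta R-\beta-1)/R<0$, a contradiction.

In general, $x_n$ and $y_n$ can be joined by a path of bounded length that stays a fixed distance away from $\cO$.
For small $\varrho$, apply the first case successively at a bounded number of points along this path, spaced at most $\varrho/2$ apart, with $\delta\le\varrho/2$.
\end{proof}

For $0<\alpha<1$ and a unit vector $\xi$, let $Q_\xi(v)=\frac12\big(|v|^2+(\alpha-2)(\xi\cdot v)^2\big)$. For bounded $v$ and small $s$, with an error independent of $d$,
\begin{equation}\label{eq:taylor}
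  \frac{|\xi+sv|^\alpha-1}{\alpha s}=\xi\cdot v+sQ_\xi(v)+O(s^2).
\end{equation}
We say that the vertices $x_n$ are a \emph{near maximum} if $u_n\le u_n(x_n)+o(1)$ on $B(x_n,R\eps)$ for every fixed $R$. A \emph{near minimum} is defined in the same way.
We say that $u_n$ is \emph{equicontinuous away from} $\cO$ if $u_n(x_n')-u_n(y_n')\to0$ whenever $|x_n'-y_n'|\to0$ and $x_n'$ stays away from $\cO$.

\begin{lemma}\label{le:doubling}
Let $0<\alpha<1$, and suppose that $u_n$ is not equicontinuous away from $\cO$.
Then there are $c_0>0$ and vertices $x_n,y_n$ staying away from $\cO$, with $u_n(x_n)-u_n(y_n)\ge c_0$, for which one of the following holds.
\begin{enumerate}
\item[(A)] $|x_n-y_n|=O(\eps)$, $x_n$ is a near maximum, and $y_n$ is a near minimum.
\item[(B)] There are $s_n\to0^+$ with $\eps=o(s_n)$, unit vectors $\xi_n$, vectors $\xi_n'=\xi_n+o(1)$, and $b_n>0$ such that
\[ U_n(z)-V_n(z')\le\xi_n'\cdot z-\xi_n\cdot z'+s_nQ_{\xi_n}(z-z')+o(s_n) \]
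uniformly for bounded $z,z'$. Here $U_n(z)=(u_n(x_n+\eps z)-u_n(x_n))/b_n$ and $V_n(z')=(u_n(y_n+\eps z')-u_n(y_n))/b_n$, wherever the arguments are vertices.
\end{enumerate}
\end{lemma}
\begin{proof}
There are $c_0>0$, $\delta\in(0,r_0/2)$ and vertices with $u_n(x_n')-u_n(y_n')\ge2c_0$, $|x_n'-y_n'|\to0$ and $\dist(x_n',\cO)\ge2\delta$.
Let $\zeta\ge0$ be a fixed smooth function of $\dist(\cdot,\cO)$ that equals $1$ up to distance $\delta$ and $0$ from distance $2\delta$ on. Its gradient and the operator norm of its Hessian are bounded independently of $d$.
Choose $L_n\to\infty$ with $L_n(|x_n'-y_n'|+\eps)^\alpha\to0$, and let $(x_n,y_n)$ maximize
\[ u_n(x)-u_n(y)-L_n|x-y|^\alpha-\zeta(x). \]
The maximum is at least $c_0$ for large $n$. Hence $\dist(x_n,\cO)>\delta$ and $R_n=|x_n-y_n|\to0$.
If $R_n=O(\eps)$, varying one point at a time gives (A).
Otherwise we may assume that $s_n=\eps/R_n\to0$. Put $\xi_n=(x_n-y_n)/R_n$, $b_n=\alpha L_nR_n^{\alpha-1}\eps$ and $\xi_n'=\xi_n+\eps b_n^{-1}\nabla\zeta(x_n)$.
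Since $\eps/b_n\to0$ and $\eps=o(s_n)$, maximality and \eqref{eq:taylor} give (B).
\end{proof}

\subsection{Proof of Theorem \ref{th:growing}}
We begin with an observation at scale $\eps$.
Let $x$ be an unlabeled near maximum. Since $k\ge1$, we have $u_n(x)-\min_{e_w}u_n\ge0$ for each of its centers $w$. By \eqref{eq:ball}, the mean of these numbers is $o(1)$.
Every half of $B(x,\eps)$ contains a third of the centers. So for any nearby point $y$ there is a center $w$ with
\begin{equation}\label{eq:step}
  |w-y|^2\le|x-y|^2+\eps^2,\qquad u_n=u_n(x)+o(1)\ \text{ on } e_w.
\end{equation}
All vertices of $e_w$ are again near maxima. The same holds for near minima.

\medskip\noindent\emph{Part (i).}
Suppose that $u_n(x)-u_n(y)-r_0^{-\alpha}|x-y|^\alpha$ has maximum at least $c_0>0$, attained at $(x,y)$.
Then $0<|x-y|<r_0$, so $x$ and $y$ are not both labeled. Passing to $1-u_n$ if necessary, we assume that $x$ is unlabeled.

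If $s=\eps/|x-y|\to0$, then \eqref{eq:taylor}, the equation at $x$ and Lemma \ref{le:high} give
\[ 0\le sh^2(\gamma+\alpha-1)+o(s), \]
which is false.
Otherwise we may assume that $|x-y|=O(\eps)$, and then $x$ is a near maximum.
Since $\gamma<1$, we have $2kh>2h^2>1+k^2$. Fix $t<h$ with $2kt>1+k^2$.
Take $w$ from \eqref{eq:step} and let $S=|w-y|/\eps$.
If $S>k$, choose an unlabeled vertex $x'$ in the cap of $e_w$ at level $t$ that points to $y$. Then $|x'-y|^2\le(S^2+k^2-2St)\eps^2$.
Applying \eqref{eq:step} at $x'$ gives a new center, for which $S^2$ has decreased by at least $2kt-1-k^2$.
After a bounded number of steps $S\le k$, that is, $y\in e_w$. Then $u_n(y)=u_n(x)+o(1)$, a contradiction. This proves the estimate.

To see that the exponent is sharp, let $f(o)=1$.
There is $c_0>0$ such that $u_n\le1-c_0$ on $\{r_0\le|\cdot-o|\le2r_0\}$ for large $d$. Indeed, otherwise Lemma \ref{le:hopf} with $M_n=1$ would contradict the estimate near a label with value $0$.
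For $\alpha'>1-\gamma$, the function $\phi=-c_0R^{\alpha'}$ violates \eqref{eq:radial} at every $R$.
If the maximum of $u_n-1+c_0|\cdot-o|^{\alpha'}$ over $B(o,2r_0)$ stayed above a positive constant, it would be attained in $B(o,r_0)$ and away from $o$, which is impossible.
Thus $1-u_n(x)\ge c_0|x-o|^{\alpha'}-o(1)$ near $o$. This excludes every $\alpha>\alpha'$.

\medskip\noindent\emph{Part (ii).}
Let $\overline M_n$ and $\underline M_n$ be the maximum and minimum of $u_n$ on $\{\dist(\cdot,\cO)\ge r_0\}$.
Among the maximizers, choose $x$ closest to $\cO$.
If $\dist(x,\cO)>r_0+(1+k)\eps$, the equation forces $u_n=\overline M_n$ on $e_x$. A vertex in the cap of $e_x$ at level $h/2$ that points to the nearest label is then a closer maximizer.
So $\dist(x,\cO)\to r_0$, and Lemmas \ref{le:removable} and \ref{le:hopf} give the claim about maxima. Minima are treated in the same way.
By a diagonal argument, each label has vertices at distance $o(1)$ with values $\overline M_n+o(1)$. As $f$ takes the values $0$ and $1$, the last claim of (ii) follows.

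\medskip\noindent\emph{Part (iii).}
By (ii) and Lemma \ref{le:removable}, it suffices to prove equicontinuity away from $\cO$.
We exclude both cases of Lemma \ref{le:doubling}, with $0<\alpha<1-\gamma/2$, and drop the index $n$.

In case (B), let $Q=Q_\xi$ and $\bar Q=\frac12h^2(\gamma+\alpha-1)$.
We have $Q(z-z')=Q(z)-\nabla Q(z')\cdot z+Q(z')$ and
\[ |\xi'-s\nabla Q(z')|=|\xi'|+s(1-\alpha)\,\xi\cdot z'+o(s). \]
Apply $\cM_x^\pm$ in the variable $z$. By Lemma \ref{le:high}, uniformly in $z'$,
\[ V(z')\ge\cM_x^\pm[U]\mp h_d|\xi'|-s\bar Q+\big(1\mp s(1-\alpha)h\big)\xi\cdot z'-sQ(z')-o(s). \]
Now apply $\cM_y^\mp$ in the variable $z'$:
\[ \cM_y^\mp[V]\ge\cM_x^\pm[U]\mp h_d(|\xi'|+1)+s(1-\alpha)h^2-2s\bar Q-o(s). \]
Adding the two inequalities and using the equations at $x$ and $y$ gives $0\ge2sh^2(2-2\alpha-\gamma)-o(s)$, which is false.

In case (A), fix $t<h$ with $3t^2>1+k^2$. This is possible because $\gamma<2$, and it implies $2t>k$.
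Apply \eqref{eq:step} at $x$ with target $y$, and then at $y$ with target $w$. We obtain centers $w,w'$ such that $u=u(x)+o(1)$ on $e_w$, $u=u(y)+o(1)$ on $e_{w'}$, and
\[ S^2:=|w-w'|^2/\eps^2\le|x-y|^2/\eps^2+2. \]
Let $\xi$ be a unit vector with $w'-w=\eps S\xi$.
If $S\le2t$, every vertex of $w+\eps C_\xi(t)$ lies in both hyperedges, which contradicts $u(x)-u(y)\ge c_0$.
If $S>2t$, choose vertices $x'=w+\eps v$ and $y'=w'+\eps v'$ with $v\in C_\xi(t)$ and $v'\in C_{-\xi}(t)$, such that the components of $v$ and $v'$ orthogonal to $\xi$ have nonnegative inner product.
With $\sigma=\xi\cdot v$ and $\sigma'=-\xi\cdot v'$,
\[ |x'-y'|^2/\eps^2\le S^2-2S(\sigma+\sigma')+2\sigma\sigma'+2k^2\le S^2-6t^2+2k^2, \]
because the middle expression decreases in $\sigma,\sigma'\in[t,k]$.
Repeating the step from $x',y'$ lowers $S^2$ by at least $2(3t^2-1-k^2)$. After a bounded number of steps $S\le2t$, a contradiction. \qed

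\subsection{Proof of Theorem \ref{th:limit}}
We first show that near maxima spread.
Let $x_n$ be an unlabeled near maximum. Split the increments in \eqref{eq:rule} into positive and negative parts, $t=t^+-t^-$. Then $t^+=o(1)$, so $\Phi(z;t)=-\Phi(z;t^-)+o(1)$.
Summing over the tuples and using (H3), we find
\[ \sum_{y\in\Omega_n\cap B(x_n,\lambda\eps)}\big(u_n(x_n)-u_n(y)\big)_+^{q-1}=o(K_n). \]
Hence
\begin{equation}\label{eq:spread}
  u_n=u_n(x_n)+o(1)\quad\text{at all but $o(K_n)$ vertices of } B(x_n,\lambda\eps).
\end{equation}
These vertices are again near maxima, and each ball of radius $\lambda\eps/4$ contains at least $cK_n$ vertices.
So we can iterate \eqref{eq:spread} along a chain of boundedly many such balls whose centers are at most $\lambda\eps/2$ apart, as long as the vertices we pick are unlabeled.
If $|x_n-y_n|=O(\eps)$, this shows that $u_n=u_n(x_n)+o(1)$ at all but $o(K_n)$ vertices of $B(y_n,\lambda\eps/4)$.

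\medskip\noindent\emph{Equicontinuity away from $\cO$.}
We use Lemma \ref{le:doubling} with $\alpha=\frac12$.
Case (A) contradicts the last statement together with \eqref{eq:spread} for $1-u_n$ at $y_n$.

In case (B), let $\xi_n\to\xi$ and $Q=Q_\xi$. Put $A_n=(U_n-\ell_{\xi_n'})/s_n$ and $B_n=(V_n-\ell_{\xi_n})/s_n$, restricted to their finite domains in $B_1$.
Then $A_n(0)=B_n(0)=0$ and $A_n(z)-B_n(z')\le Q(z-z')+o(1)$.
Define on all of $B_1$
\[ g_n(z)=\min_{z'}\{B_n(z')+Q(z-z')\},\qquad \tilde g_n(z')=\max_{z\in B_1}\{g_n(z)-Q(z-z')\}. \]
These functions are uniformly Lipschitz, $g_n(0)=o(1)$, $A_n\le g_n+o(1)$ and $\tilde g_n\le B_n$.
Along a subsequence they converge uniformly to functions with $g(z)-\tilde g(z')\le Q(z-z')$.
Since $\eps=o(s_n)$, the equations at $x_n$ and $y_n$, monotonicity and Lemma \ref{le:fixed} give $\int g\,d\nu_\xi\ge0\ge\int\tilde g\,d\nu_\xi$.
By the reflection symmetry of $\nu_\xi$,
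\[ 0\le\int\big[g(v)-\tilde g\big(v-2(\xi\cdot v)\xi\big)\big]\,d\nu_\xi\le\int Q\big(2(\xi\cdot v)\xi\big)\,d\nu_\xi=-a(p-1), \]
a contradiction.

\medskip\noindent\emph{Part (ii).}
Here $\gamma\ge1$. With $M_n$ as in Lemma \ref{le:removable}, Lemmas \ref{le:removable} and \ref{le:hopf} show that the maximum of $u_n$ on every small ball avoiding $\cO$ is $M_n+o(1)$. Equicontinuity gives the claim.

\medskip\noindent\emph{Part (i).}
Fix $0<\alpha<(p-d)/(p-1)$, and choose $r_1\in(0,r_0]$ with
\[ d-p+\alpha(p-1)+r_1|\kappa|\|\nabla\log\rho\|_\infty<0. \]
We claim that $|u_n(x)-f(o)|\le(|x-o|/r_1)^\alpha+o(1)$ for $o\in\cO$, uniformly in $x$.
If the upper bound fails, then $u_n-f(o)-(|\cdot-o|/r_1)^\alpha$ has maximum at least $c_0>0$. It is attained at an unlabeled vertex $x_n$ with $R_n=|x_n-o|<r_1$.
If $s_n=\eps/R_n\to0$, then \eqref{eq:taylor}, \eqref{eq:p} and Lemma \ref{le:fixed} give
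\[ 0\le\frac{as_n}2\big(d-p+\alpha(p-1)+\kappa R_n\,\xi\cdot\nabla\log\rho(x_n)\big)+o(s_n), \]
which is false.
If $R_n=O(\eps)$, then $x_n$ is a near maximum, and we spread it toward $o$. The vertices we pick have values at least $f(o)+c_0-o(1)$, so they are unlabeled. Yet the last of them lies in $B(o,\lambda\eps/4)$, a contradiction.
The lower bound follows by considering $1-u_n$.

The claim and equicontinuity away from $\cO$ allow us to apply the Arzel\`a--Ascoli theorem.
Every subsequence has a further subsequence that converges uniformly to some $u\in C(\T^d)$ with $u=f$ on $\cO$.
If $\varphi$ is smooth and $u-\varphi$ has a strict local maximum at $x\notin\cO$, then $u_n-\varphi$ has local maxima at vertices $x_n\to x$.
By \eqref{eq:test}, $\operatorname{div}(\rho^\kappa|\nabla\varphi|^{p-2}\nabla\varphi)\ge0$ at $x$ when $\nabla\varphi(x)\ne0$. When $\nabla\varphi(x)=0$, this expression vanishes because $p>2$.
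Minima are treated in the same way. So $u$ is a viscosity solution of \eqref{eq:pde}, and uniqueness gives the convergence of the whole sequence. \qed

\section{The exponent and the size of the hyperedges}
By \eqref{eq:p},
\begin{equation}\label{eq:theta}
  \vartheta:=\frac{\int(\xi\cdot v)^2\,d\nu_\xi}{\int|v|^2\,d\nu_\xi}=\frac{p-1}{p+d-2}.
\end{equation}
The condition $(p-d)/(p-1)>\alpha$ is equivalent to $\vartheta>1/(2-\alpha)$. In particular, $p>d$ if and only if $\vartheta>\frac12$.
The integrals in \eqref{eq:theta} do not depend on $\xi$, so we may average them over a uniformly distributed unit vector. We write $\E_\xi$ for this average.

\subsection{Proof of Theorem \ref{th:maxmin}}
The variable $Y=\xi_1^2$ has density $C_d\,y^{-1/2}(1-y)^{(d-3)/2}$ with $C_d\asymp\sqrt d$. Therefore
\begin{equation}\label{eq:tail}
  c_1d^{-1/2}s^{(d-1)/2}\le\PP(1-Y<s)\le s^{(d-1)/2},\qquad 0\le s\le1.
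\end{equation}
The upper bound holds because the ratio of the probability to $s^{(d-1)/2}$ increases with $s$.
For $s\le\frac34$, the lower bound is sharp up to an absolute constant. Integrating, we obtain
\begin{equation}\label{eq:excess}
  \E(Y-c)_+\asymp d^{-3/2}(1-c)^{(d+1)/2},\qquad \tfrac14\le c<1.
\end{equation}
In parts (i) and (ii), let $c=1/(2-\alpha)$.

\medskip\noindent\emph{Part (i).}
Put $z_0=0$, and let $z^\pm$ be the points among $z_0,\dots,z_r$ at which $\ell_\xi$ is largest and smallest. For a quadratic form $g$,
\begin{equation}\label{eq:moments}
  \int g\,d\nu_\xi=\int\eta(z)\big[g(z^+-z_0)+g(z^--z_0)\big]\,dz.
\end{equation}
Moving the origin to another vertex preserves $dz$ and any symmetric weight. So we may replace $z_0$ by $z_i$ in the brackets and average over $i$.
Let $w_j$ and $w^\pm$ denote positions relative to the centroid of the $m$ points. The brackets become $g(w^+)+g(w^-)+\frac2m\sum_jg(w_j)$.
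Take $g(v)=(\xi\cdot v)^2-c|v|^2$. It follows that $\vartheta>c$ if and only if $\int\eta\,\Gamma\,dz>0$, where
\[ \Gamma(z)=\E_\xi\big[(\xi\cdot w^+)^2-c|w^+|^2\big]-\frac{c-1/d}m\sum_{j=0}^r|w_j|^2. \]
Since $w^+$ is one of the $w_j$ and $\xi\cdot w^+\ge0$, the first term is at most $\frac12\E(Y-c)_+\sum_j|w_j|^2$. Hence $\vartheta>c$ requires
\begin{equation}\label{eq:lower}
  m>\frac{2(c-1/d)}{\E(Y-c)_+}.
\end{equation}
With \eqref{eq:excess}, this is the lower bound for $d\ge3$.
For $c=\frac12$ and $d=6$,
\[ \E(Y-\tfrac12)_+=\frac8{3\pi}\int_0^{\pi/4}\cos2\phi\,\sin^4\phi\,d\phi=\frac5{9\pi}-\frac16, \]
and \eqref{eq:lower} gives $m>65.5$. The right side of \eqref{eq:lower} increases with $d$, because $Y$ decreases stochastically.

For the upper bound, take independent uniform unit vectors $v_1,\dots,v_J$ and let $Z=1-\max_i(\xi\cdot v_i)^2$.
By \eqref{eq:tail}, $\PP(Z>s)\le\exp(-c_1Jd^{-1/2}s^{(d-1)/2})$, so $\E Z^{(d-1)/2}\le\sqrt d/(c_1J)$.
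Choose $J=\lceil e\,c_1^{-1}\sqrt d\,(1-c)^{-(d-1)/2}\rceil$. Jensen's inequality gives
\[ \E Z\le(1-c)e^{-2/(d-1)}\le(1-c)(1-1/d). \]
Fix $v_1,\dots,v_J$ for which $\E_\xi Z$ satisfies this bound.
The configuration consisting of the points $\pm v_i$ and $m-2J$ copies of the origin has
\[ \Gamma\ge\frac{1-c}d-\frac{2J}m>0\qquad\text{if } m>\frac{2Jd}{1-c}. \]
The function $\Gamma$ is homogeneous of degree two and invariant under congruences and permutations. It is continuous, since the point $w^+$ is unique for almost every $\xi$.
So the configurations with diameter at most $1$ and $\Gamma>0$ form a set of positive measure.
Let $\eta$ be the indicator of the union of this set with the configurations of diameter at most $\delta$. For small $\delta$ we have $\int\eta\,\Gamma\,dz>0$, which proves the upper bound.

Finally, let $d=2$ and $c=\frac12$, and let $H$ be the support function of the convex hull of the $w_j$.
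Then $\Gamma=\frac12\E_\xi(H^2-H'^2)$, which is the area of the hull divided by $2\pi$. So every symmetric weight gives $p>2$ if $m\ge3$, and $p=2$ if $m=2$.

\medskip\noindent\emph{Part (ii).}
For each $j$, $\E_\xi|z^+|^2\ge\E_\xi(\xi\cdot z_j)_+^2=|z_j|^2/(2d)$. With $c'=c-1/(2d)$, we get
\[ \E_\xi\big[(\xi\cdot z^+)^2-c'|z^+|^2\big]\le\E(Y-c')_+\sum_j|z_j|^2\le2dm\,\E(Y-c')_+\,\E_\xi|z^+|^2. \]
By \eqref{eq:moments}, $\vartheta\le c'+2dm\,\E(Y-c')_+$ for every weight.
So $\vartheta>c$ requires $4d^2m\,\E(Y-c')_+>1$, and \eqref{eq:excess} gives the claim.

\medskip\noindent\emph{Part (iii).}
Let $Z_0,\dots,Z_r$ be independent and uniform in $B_1$, and let $Z^+$ be the one that maximizes $\ell_\xi$.
For this weight, \eqref{eq:moments} is a fixed positive multiple of $\E g(Z^+-Z_0)$.
As $m\to\infty$, $Z^+\to\xi$. The second moments along and across $\xi$ tend to $1+\frac1{d+2}$ and $\frac1{d+2}$, so $p\to d+4$.

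Now let $g(v)=2(\xi\cdot v)^2-|v|^2$, $H=\xi\cdot Z^+$ and $\tau=\E(1-H^2)$.
Given $H$, the transverse part of $Z^+$ is uniform in a $(d-1)$-ball of squared radius $1-H^2$. Hence $\E g(Z^+)=1-\frac{2d}{d+1}\tau$. Also $\E g(Z_0)=-\frac{d-2}{d+2}$.
In the cross term, $Z_0$ can be replaced by the mean of the $Z_j$, whose expected length is at most $m^{-1/2}$.
So $p-d$ has the sign of
\begin{equation}\label{eq:sign}
  \frac4{d+2}-\frac{2d}{d+1}\tau+O(m^{-1/2}),
\end{equation}
with an absolute constant in the error.
The variable $(\xi\cdot Z_j)^2$ has the law of $Y$ in dimension $d+2$. By \eqref{eq:tail},
\[ 1-ms^{(d+1)/2}\le\PP(1-H^2\ge s)\le\exp\big(-c_2md^{-1/2}s^{(d+1)/2}\big). \]
Integrating gives $\tau=(1+o(1))m^{-2/(d+1)}$ as $d\to\infty$, uniformly in $m$.
By part (i) we may assume that $m\ge2^{d/2}$. The error in \eqref{eq:sign} is then $o(1/d)$, and the claim follows. \qed

\subsection{Proof of Theorem \ref{th:range}}
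\emph{The upper bound.}
Let $r\le d$. For almost every $z$, the $z_j$ span a space $V$ of dimension $r$.
Write the projection of $\xi$ onto $V$ as $R\omega$ with $R\ge0$ and $|\omega|=1$. Then $R$ and $\omega$ are independent, and $R^2$ has the Beta law with parameters $\frac r2,\frac{d-r}2$ (with $R=1$ if $r=d$).
The rule sees $\xi$ only through this projection. By (H2),
\begin{align*}
  \E_\xi\big[\partial_{t_j}\Phi(z;\ell_\xi(z))(\xi\cdot z_j)^2\big]&=\E R^q\;\E_\omega\big[\partial_{t_j}\Phi(z;\ell_\omega(z))(\omega\cdot z_j)^2\big],\\
  \E_\xi\big[\partial_{t_j}\Phi(z;\ell_\xi(z))|z_j|^2\big]&=\E R^{q-2}\;\E_\omega\big[\partial_{t_j}\Phi(z;\ell_\omega(z))|z_j|^2\big].
\end{align*}
The derivatives are nonnegative, so
\[ \vartheta\le\vartheta^*:=\frac{\E R^q}{\E R^{q-2}}=\frac{r+q-2}{d+q-2}. \]
If $r=1$, equality holds and $p=q$.
If $r\ge2$, then $|\omega\cdot z_j|<|z_j|$ almost surely and the inequality is strict. By \eqref{eq:theta}, this means $p<P$. For $r>d$ there is nothing to prove.

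\medskip\noindent\emph{The construction.}
Let $2\le r\le d$. We use one distant vertex and $r-1$ nearby ones. The nearby vertices measure the transverse part of the gradient, and they add almost no diffusion.
Put $\sigma(s)=|s|^{q-2}s$. For $A>0$ and $t\in\R^r$, let
\[ N(t)=A\sum_{j\ge2}|t_j|^{q-1},\qquad T(t)=\max\{-N(t),\min\{\sigma(t_1),N(t)\}\}, \]
and define
\[ F^+(t)=\sigma(t_1)-T(t)+A\sum_{j\ge2}\sigma(t_j),\qquad F^-(t)=T(t)+A\sum_{j\ge2}\sigma(t_j). \]
Both functions are odd, homogeneous of degree $q-1$, and locally Lipschitz.
They are nondecreasing in each $t_j$ with $j\ge2$, because $T$ is $A$-Lipschitz in the variable $\sigma(t_j)$.
Moreover, $\partial_1F^+$ and $\partial_1F^-$ equal $\sigma'(t_1)$ times the indicators of $\{|t_1|^{q-1}>N\}$ and $\{|t_1|^{q-1}<N\}$, respectively.

For small $\delta>0$, let $\chi_\delta$ be the uniform probability density on the set of $z$ for which the Gram matrix of $(2z_1,2z_2/\delta,\dots,2z_r/\delta)$ is within $\delta$ of the identity. With $F=F^\pm$, set
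\[ \Phi(z;t)=\chi_\delta(z)\,F(t_1,t_2/\delta,\dots,t_r/\delta)+\delta\sum_j\sigma(t_j). \]
This is a rule; the last term provides the lower bound in (H3).
In the first term, for $j\ge2$, the derivative in $t_j$ at $\ell_\xi(z)$ is $O(\delta^{-1})\chi_\delta$, while $|z_j|^2=O(\delta^2)$.
So these indices contribute $O(\delta)$ to the integrals in \eqref{eq:theta}, as does the last term.
Since $\partial_1F$ is locally bounded and continuous almost everywhere, we find as $\delta\to0$
\[ \vartheta\to\frac{\E_\xi[\partial_1F(\xi_1,\dots,\xi_r)\,\xi_1^2]}{\E_\xi[\partial_1F(\xi_1,\dots,\xi_r)]}=\vartheta^*\,\frac{\E_\omega[\partial_1F(\omega)\,\omega_1^2]}{\E_\omega[\partial_1F(\omega)]}, \]
where $\omega$ is uniform on the unit sphere of $\R^r$.
For $F^+$, the last quotient tends to $1$ as $A\to\infty$. For $F^-$, it tends to $0$ as $A\to0$.
In the same limit $\delta\to0$, we have $a\kappa/2\to2^{-q}\E_\xi[F(\xi_1,\dots,\xi_r)\xi_1]>0$, because the terms $\sigma(\xi_j)\xi_1$ with $j\ge2$ have mean zero.

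We thus have rules with $\kappa>0$ and with $\vartheta$ arbitrarily close to either end of $(0,\vartheta^*)$.
The two integrals in \eqref{eq:theta} and the product $a\kappa$ are linear in $\Phi$. So convex combinations attain every value in this interval with $\kappa>0$.
If $r>d$, use the rules for $r=d$ and ignore the remaining vertices.

Finally, for $m\le d$ the inequality $P>d$ is equivalent to $q+2(m-2)>d$. For $m>d$ both inequalities hold. \qed

\section{Conclusion}
We have measured the cost of the exponent that a hypergraph equation gains over its degree.
For the max-plus-min rule, passing the dimension takes exponentially large hyperedges, and superexponentially large ones if they are sampled from balls.
With exponentially many neighbors, enlarging the hyperedge radius by the factor $\sqrt3$ gives H\"older estimates that do not depend on the dimension.
With a different rule of degree two, $\lfloor d/2\rfloor+2$ vertices are enough and no fewer will do, while $d+1$ vertices reach every H\"older exponent below one.

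Three questions remain.
For $\gamma\ge2$, Theorem \ref{th:growing} shows that the labels are lost, but not that the solution becomes constant.
The rules of Theorem \ref{th:range} use their distant vertex only rarely when $d$ is large, and we make no claim about their computational efficiency.
Lastly, in both of our models each vertex belongs to a diverging number of hyperedges. The nearest-neighbor hypergraph with a fixed number of neighbors is not covered, and it would require a homogenization theory.

\begin{thebibliography}{99}
\bibitem{zhu} X. Zhu, Z. Ghahramani, and J. Lafferty. Semi-supervised learning using Gaussian fields and harmonic functions. In \emph{International Conference on Machine Learning}, 2003.
\bibitem{elalaoui} A. El Alaoui, X. Cheng, A. Ramdas, M. J. Wainwright, and M. I. Jordan. Asymptotic behavior of $\ell_p$-based Laplacian regularization in semi-supervised learning. In \emph{Conference on Learning Theory}, 2016.
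\bibitem{slepcev} D. Slep\v{c}ev and M. Thorpe. Analysis of $p$-Laplacian regularization in semisupervised learning. \emph{SIAM J. Math. Anal.}, 51:2085--2120, 2019.
\bibitem{calder} J. Calder. The game theoretic $p$-Laplacian and semi-supervised learning with few labels. \emph{Nonlinearity}, 32:301--330, 2019.
\bibitem{hein} M. Hein, S. Setzer, L. Jost, and S. S. Rangapuram. The total variation on hypergraphs: learning on hypergraphs revisited. In \emph{Advances in Neural Information Processing Systems}, 2013.
\bibitem{shiburger1} K. Shi and M. Burger. Hypergraph $p$-Laplacian regularization on point clouds for data interpolation. arXiv:2405.01109, 2024.
\bibitem{weihs} A. Weihs, A. L. Bertozzi, and M. Thorpe. Analysis of semi-supervised learning on hypergraphs. arXiv:2510.25354, 2025.
\bibitem{shiburger2} K. Shi and M. Burger. Hypergraph $p$-Laplacian equations for data interpolation and semi-supervised learning. arXiv:2411.12601, 2024.
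\bibitem{shi} K. Shi. Continuum limit of hypergraph $p$-Laplacian equations on point clouds. arXiv:2601.16063, 2026.
\bibitem{hanliu} J. Han and H. Liu. Consistency of tug-of-war type operators on random data clouds. arXiv:2507.18383, 2025.
\bibitem{peres} Y. Peres and S. Sheffield. Tug-of-war with noise: a game-theoretic view of the $p$-Laplacian. \emph{Duke Math. J.}, 145:91--120, 2008.
\bibitem{barles} G. Barles and P. E. Souganidis. Convergence of approximation schemes for fully nonlinear second order equations. \emph{Asymptotic Anal.}, 4:271--283, 1991.
\bibitem{ishii} H. Ishii and P.-L. Lions. Viscosity solutions of fully nonlinear second-order elliptic partial differential equations. \emph{J. Differential Equations}, 83:26--78, 1990.
\bibitem{luiro} H. Luiro and M. Parviainen. Regularity for nonlinear stochastic games. \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire}, 35:1435--1456, 2018.
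\bibitem{shannon} C. E. Shannon. Probability of error for optimal codes in a Gaussian channel. \emph{Bell System Tech. J.}, 38:611--656, 1959.
\bibitem{bbl} S. Boucheron, O. Bousquet, and G. Lugosi. Theory of classification: a survey of some recent advances. \emph{ESAIM Probab. Stat.}, 9:323--375, 2005.
\bibitem{talagrand} M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. \emph{Publ. Math. IH\'ES}, 81:73--205, 1995.
\end{thebibliography}
\end{document}
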